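# MINIMAX BIAS ESTIMATION OF A REGRESSION COEFFICIENT WITH ARBITRARY REGRESSORS

Claude

*Autonomous unpublished manuscript*

> The median has minimax bias at every symmetric unimodal distribution and for every fraction of contamination. In regression, the corresponding result was available for one regressor and no intercept. We extend it to each coefficient, and each linear combination of coefficients, of a general linear model, assuming only that the errors have a symmetric unimodal density given the regressors. The estimate is a max–min of medians of slopes. It has no tuning constants and uses no estimate of scale or scatter. For every distribution of the regressors its maxbias curve is the lowest possible, even among estimates that know this distribution, the error law and the fraction $\varepsilon$ of contamination. Under further regularity and uniqueness conditions it is asymptotically normal and is also minimax at the order $n^{-1/2}$. We give a bias bound that depends only on the data and on $\varepsilon$ and which, under moment and rank conditions, is optimal to first order in $\varepsilon$. Finally, one estimate of the whole coefficient vector can attain the two-point lower bound for all these models and all $\varepsilon$ if and only if bias is measured in a maximum norm.

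*AMS subject classification.* 62F35.

*Key words and phrases.* Robust regression, minimax bias, maxbias curve, bias bound, non-elliptical regressors.

**1. Introduction.** Huber (1964) proved that no translation equivariant location estimate has a smaller maximum asymptotic bias than the median. The strength of this theorem is its uniformity: one estimate is best for every symmetric unimodal central distribution and every fraction $\varepsilon$ of contamination. For regression through the origin on a single regressor, the median of the ratios $y/x$ plays the same role [Martin, Yohai and Zamar (1989), Maronna and Yohai (1993)].

With two or more parameters the theory has followed two routes. The first restricts the competitors, for example to M-estimates with general scale [Martin, Yohai and Zamar (1989)] or to residual admissible estimates [Yohai and Zamar (1993)]. The second admits all competitors and gives up a constant factor. He and Simpson (1993) obtained a general lower bound, and for elliptical regressors the projection estimates of Maronna and Yohai (1993) come within a factor of about two of it [see also Zuo (2019)]. Gao (2020) showed that the maximum depth estimate of Rousseeuw and Hubert (1999) has an error of the optimal order. The work on efficient algorithms also concerns orders of magnitude; see Adil, Błasiok, Chen and Sridharan (2026). Even for the slope of a straight line with unknown intercept we know of no published analogue of Huber's theorem, although the maxbias curves of several median-based estimates are available [Adrover and Zamar (2004)].

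Berrendero and Zamar (2001) found that maxbias curves change substantially with the distribution of the regressors, which they called the $\mathbf x$-configuration, while the ranking of the estimates they compared did not change. They also introduced bias bounds, which turn a maxbias curve into a margin of error for coefficients, contrasts and predictions. Their bounds have infinite slope at $\varepsilon=0$ and require the $\mathbf x$-configuration to be known up to an affine transformation. Their work leads to two questions, the second of which they raised explicitly:

(i) Is there an estimate that ranks first among all estimates for every $\mathbf x$-configuration?

(ii) Are there bias bounds that are of order $\varepsilon$, completely empirical and optimal?

We show that for any linear combination of the coefficients, and symmetric unimodal errors, the answer to (i) is yes. The regressors may be skewed, discrete, dependent or without moments. The model may include an intercept and the errors may be heteroscedastic. Under moment and rank conditions the answer to (ii) is also yes, with optimality understood to first order in $\varepsilon$.

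The estimate is easiest to describe for the slope of a straight line. For a point $Z$ of the plane, let $m(Z)$ be the median of the slopes of the segments joining $Z$ to the observations. Siegel's (1982) repeated median is the median of $m(Z)$ over the data points. We use instead

$$
\sup_{\ell}\ \inf_{Z\in\ell}\ m(Z)\qquad\text{and}\qquad \inf_{\ell}\ \sup_{Z\in\ell}\ m(Z). \tag{1}
$$

Here $\ell$ ranges over the non-vertical lines, each with its point at infinity, where $m$ equals the slope of $\ell$. Since any two lines meet, the first number does not exceed the second. Both therefore lie between the smallest and the largest value of $m$ on the true line. At a point of the true line, $m$ is a median of ratios in a regression through the origin, and Huber's argument controls its bias. The unknown intercept is never estimated, and no factor is lost.

Several ingredients are classical. The lower bound is the two-point bound of Huber (1964), Donoho and Liu (1988) and He and Simpson (1993). If the $\mathbf x$-configuration, the error law and $\varepsilon$ are all known, it is easily attained for a real parameter by the midrange of the values compatible with the observed distribution. Our point is that one fixed estimate attains it in all cases. The medians we use are those of Maronna and Yohai (1993), who minimize their largest standardized absolute value. Choosing a common point of pairwise intersecting intervals is a familiar device in adaptive estimation [Lepski (1990)].

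The paper proceeds as follows. Section 2 fixes the notation. Section 3 defines the estimate and states the main result. Section 4 evaluates the minimax curve for Gaussian and non-elliptical regressors. Section 5 treats sampling variability and Section 6 gives the bias bound. Section 7 considers the whole coefficient vector, and Section 8 contains some closing remarks. The proofs are in the Appendix.

**2. Notation and background.** Consider the model

$$
y=\theta_0'\mathbf x+e,\qquad \mathbf x\in\mathbb R^p .
$$

An intercept corresponds to a constant coordinate of $\mathbf x$. We call the joint distribution of $(\mathbf x,e)$ the central model, and write P and E for probabilities and expectations under it. Let $H_\theta$ be the distribution of $(\theta'\mathbf x+e,\mathbf x)$ and put $H_0=H_{\theta_0}$. For $0\le\varepsilon<1/2$ let

$$
V_\varepsilon(H_\theta)=\{(1-\varepsilon)H_\theta+\varepsilon\tilde H:\ \tilde H\text{ any distribution on }\mathbb R^{p+1}\},\qquad \eta=\frac{\varepsilon}{1-\varepsilon}.
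$$

Thus both the response and the regressors may be contaminated.

Fix $c\in\mathbb R^p$, $c\ne0$. The parameter $c'\theta_0$ may be a slope, the intercept, a contrast or a prediction. The maxbias curve of a real functional $T$ for this parameter is

$$
B_T(\varepsilon)=\sup_{\theta}\ \sup_{H\in V_\varepsilon(H_\theta)}|T(H)-c'\theta| .
$$

The first supremum can be dropped when $T$ is regression equivariant, but we do not require equivariance of the competitors. Finally, define

$$
d(v)=\mathrm P(|e|\le|v'\mathbf x|),\qquad b_c(t)=\sup\{c'v:\ d(v)\le t\}\in[0,\infty]. \tag{2}
$$

**3. The main result.** Let $H$ be any distribution of $(y,\mathbf x)$, and consider a line $\{\theta+tu:t\in\mathbb R\}$, $u\ne0$, in the parameter space. We call $\mu=\theta+tu$ a *median of the line* if $t$ is a median under $H$ of

$$
\frac{y-\theta'\mathbf x}{u'\mathbf x}\quad\text{given } u'\mathbf x\ne0 . \tag{3}
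$$

If $H(u'\mathbf x\neq0)=0$, every point of the line is a median. The definition depends on the line only, not on the choice of $\theta$ and $u$.

Let $M_H(\theta)$ be the set of all the medians of all the lines through $\theta$, and put

$$
T_c^-(H)=\sup_\theta\ \inf_{\mu\in M_H(\theta)}c'\mu,\qquad
T_c^+(H)=\inf_\theta\ \sup_{\mu\in M_H(\theta)}c'\mu . \tag{4}
$$

Any two points lie on a line, so any two of the sets $M_H(\theta)$ intersect. Hence

$$
T_c^-(H)\le T_c^+(H). \tag{5}
$$

The *max–min median* is

$$
T_c(H)=\tfrac12\,[T_c^-(H)+T_c^+(H)]
$$

when both terms are finite. Otherwise we set $T_c(H)=0$. For the slope of a straight line, (4) reduces to (1). In the location model, $T_1$ is the usual median.

Whenever $T_c^\pm(H)$ are finite, the functional has the usual equivariance properties. Adding $v'\mathbf x$ to $y$ adds $c'v$ to it. Multiplying $y$ by a nonzero constant multiplies it by that constant. Replacing $\mathbf x$ by $A\mathbf x$ and $c$ by $Ac$, with $A$ nonsingular, leaves it unchanged.

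We need one assumption.

A1. *Given $\mathbf x$, the error $e$ has a density $f_{\mathbf x}$ which is even and nonincreasing on $[0,\infty)$.*

**THEOREM 1.** *For every central model satisfying* A1, *every $c\neq0$ and every $0\le\varepsilon<1/2$,*

$$
B_{T_c}(\varepsilon)=b_c\Big(\frac{\varepsilon}{1-\varepsilon}\Big)=\inf_T B_T(\varepsilon).
$$

*The infimum is over all real functionals, including those that depend on the central model and on $\varepsilon$.*

To describe the curve near zero we use a second assumption, in which $f_{\mathbf x}(0)$ means $f_{\mathbf x}(0+)$.

A2. *$\mathrm E[f_{\mathbf x}(0)\|\mathbf x\|]<\infty$, and $\mathrm P(u'\mathbf x=0)<1$ for all $u\ne0$.*

Under A1 and A2 we define a norm $N$ and a positive number $m_c$ by

$$
N(u)=2\,\mathrm E[f_{\mathbf x}(0)|u'\mathbf x|],\qquad m_c=\min\{N(u):c'u=1\}. \tag{6}
$$

**COROLLARY 1.** *Assume* A1.

(a) *If $\mathrm P(u'\mathbf x=0)=0$ for all $u\ne0$, then $B_{T_c}(\varepsilon)<\infty$ for all $\varepsilon<1/2$.*

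(b) *Under* A2, $\lim_{\varepsilon\to0}B_{T_c}(\varepsilon)/\varepsilon=1/m_c$.

By contrast, the maxbias curves of S-, $\tau$- and R-estimates have infinite slope at zero [Berrendero and Zamar (2001), Corollary 1].

REMARK. The proof of Theorem 1 uses only the linear structure of the parameter space. It applies unchanged when the regression function ranges over any vector space of measurable functions and the parameter is any linear functional on that space. An example is the coefficient $\beta$ in the partially linear model $y=\beta x_1+g(\mathbf z)+e$.

**4. Gaussian and non-elliptical regressors.** By Theorem 1, the effect of the $\mathbf x$-configuration on the best attainable bias is completely described by (2). The next result gives conditions under which the nuisance regressors drop out of this formula, whatever their number and distribution.

**THEOREM 2.** *Assume* A1 *and let $e$ be independent of $\mathbf x=(x_1,\mathbf z)$, where $\mathbf z$ has a coordinate equal to one. Write $x_1=\beta'\mathbf z+\xi$ for some vector $\beta$, and let $c'\theta$ be the coefficient of $x_1$.*

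(a) *If $\xi$ is independent of $\mathbf z$, then*

$$
B_{T_c}(\varepsilon)=\sup\{t:\ \mathrm P(|e|\le|t\xi+a|)\le\eta\ \text{ for some }a\in\mathbb R\}.
$$

(b) *If, given $\mathbf z$, the variable $\xi$ has an even unimodal density, then*

$$
B_{T_c}(\varepsilon)=\sup\{t\ge0:\ \mathrm P(|e/\xi|\le t)\le\eta\}.
$$

4.1. *Gaussian regressors.* Suppose that the model has an intercept, that the other regressors are $N(0,\Sigma)$ with $\Sigma$ nonsingular, and that $e$ is $N(0,\sigma^2)$ and independent of them. Then $e/\xi$ is a Cauchy variable, and the minimax bias for the $j$th slope is

$$
\sigma\sqrt{(\Sigma^{-1})_{jj}}\ \tan\frac{\pi\varepsilon}{2(1-\varepsilon)} . \tag{7}
$$

For the intercept, (2) gives directly

$$
\sigma\sup\{a:\ \mathrm P(|Z_1|\le|a+sZ_2|)\le\eta\ \text{ for some }s\ge0\}, \tag{8}
$$

where $Z_1$ and $Z_2$ are independent and standard normal. Neither standardized curve depends on the number of regressors. Table 1 compares them with the least median of squares (LMS).

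TABLE 1. *Maxbias at the standard Gaussian model. The columns for $T_c$ are rounded values of (7) and (8). The LMS columns are from Tables 2 and 3 of Berrendero and Zamar (2001).*

| $\varepsilon$ | Slope, $T_c$ | Slope, LMS | Intercept, $T_c$ | Intercept, LMS (lower bound) |
|---|---|---|---|---|
| 0.05 | 0.083 | 0.528 | 0.07 | 0.49 |
| 0.10 | 0.176 | 0.827 | 0.14 | 0.67 |
| 0.15 | 0.285 | 1.134 | 0.22 | 0.91 |
| 0.20 | 0.414 | 1.515 | 0.32 | 1.13 |
| 0.25 | 0.577 | 2.012 | 0.44 | 1.35 |

4.2. *Heavy-tailed and skewed regressors.* Berrendero and Zamar (2001) examined independent Student-$t$ and independent chi-square regressors. In a model with intercept, Theorem 2(a) shows that the minimax bias of each slope is then the same as in the simple regression on that regressor alone. Kurtosis or skewness of the other regressors has no effect on it.

4.3. *A randomized treatment.* In Theorem 2(a), let $x_1\in\{0,1\}$ be independent of $\mathbf z$, with $0<q=\mathrm P(x_1=1)\le1/2$. Let $F$ be the error distribution and $\psi=2F-1$. Since $\psi$ is subadditive on $[0,\infty)$,

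$$
q\psi(|t+a|)+(1-q)\psi(|a|)\ge q\psi(|t|),
$$

with equality at $a=0$. The minimax bias of the treatment effect is therefore $F^{-1}(1/2+\eta/(2q))$ for $\eta<q$, and it is infinite for $\eta\ge q$.

**5. Sampling variability.** Let $H_n$ be the empirical distribution of $n$ independent observations from $H$. The estimate $T_c(H_n)$ is a semialgebraic, hence measurable, function of the sample.

5.1. *A finite-sample bound.* Sampling acts like a small additional contamination.

**THEOREM 3.** *There is a universal constant $C$ with the following property. Assume* A1, *let $H\in V_\varepsilon(H_0)$ and $0<\alpha<1$, and put $a_n=C\{[p+\log(1/\alpha)]/n\}^{1/2}$. With probability at least $1-\alpha$,*

$$
|T_c(H_n)-c'\theta_0|\le b_c\Big(\frac{\varepsilon+a_n}{1-\varepsilon}\Big)\qquad\text{for all }c\neq0 .
$$

For instance, at the Gaussian model the standardized error of each slope is at most $\tan(\pi\eta/2)+o_P(1)$ whenever $p/n\to0$. In the rest of the paper the central model, and so $p$, is fixed.

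5.2. *The central model.* Estimates defined by optimizing over projections can have nonstandard limit laws; see Bai and He (1999) for maximum depth. The max–min median has a normal limit.

**THEOREM 4.** *Assume* A1 *and* A2. *Suppose that the minimum in* (6) *is attained at a single point $u_*$ and that $\mathrm P(u_*'\mathbf x=0)=0$. For samples from $H_0$,*

$$
\sqrt n\,[T_c(H_n)-c'\theta_0]\ \longrightarrow\ N(0,1/m_c^2)\quad\text{in distribution.}
$$

As for the median, the asymptotic standard deviation equals the slope of the maxbias curve at zero. For the slopes in Section 4.1 the conditions hold and the efficiency relative to least squares is $4/\pi^2$.

5.3. *Fixed contamination.* For $\varepsilon>0$, the worst-case error consists of the bias $b_c(\eta)$ and a term of order $n^{-1/2}$. We compare the second terms by the over- and undershoot criterion of Huber (1968). For an estimate $T_n$ and $s>0$, let $\ell_n=b_c(\eta)(1+s/\sqrt n)$ and

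$$
\rho_n(T_n,s)=\sup_\theta\ \sup_{H\in V_\varepsilon(H_\theta)}\max\{\mathrm P_H(T_n-c'\theta\ge\ell_n),\ \mathrm P_H(T_n-c'\theta\le-\ell_n)\}.
$$

**THEOREM 5.** *Let $0<\varepsilon<1/2$. Assume* A1, *with each $f_{\mathbf x}$ continuous and strictly decreasing on $[0,\infty)$, and assume that $\mathrm P(u'\mathbf x=0)=0$ for all $u\neq0$. Suppose that the supremum defining $b_c(\eta)$ is attained at a single point $v_*$, and put $\gamma=2\,\mathrm E[|v_*'\mathbf x|f_{\mathbf x}(v_*'\mathbf x)]$. Then, for every $s>0$,*

$$
\lim_{n\to\infty}\rho_n(T_c(H_n),s)=\lim_{n\to\infty}\Big[\inf_{T_n}\rho_n(T_n,s)\Big]=\Phi(-(1-\varepsilon)\gamma s).
$$

*Here $\Phi$ is the standard normal distribution function, and the competitors $T_n$ may depend on the central model, on $\varepsilon$ and on $s$.*

For the slopes in Section 4.1 the conditions hold and $\gamma=\sin(\pi\eta)/\pi$.

**6. Bias bound.** The curve $b_c(\eta)$ depends on the unknown central model, so it cannot be reported together with the estimate. We now replace it by a functional of $H$. For $u\neq0$ let

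$$
g_{\theta,u}(y,\mathbf x)=\begin{cases}\ \ 1,& u'\mathbf x\ne0\text{ and }(y-\theta'\mathbf x)/u'\mathbf x\ge0,\\ -1,& u'\mathbf x\ne0\text{ and }(y-\theta'\mathbf x)/u'\mathbf x<0,\\ \ \ 0,& u'\mathbf x=0,\end{cases}
$$

and let $S_H(\theta,u)=\mathrm E_H\,g_{\theta,u}$. Define

$$
R_H(\varepsilon)=\{\theta: S_H(\theta,u)\ge-\varepsilon\text{ for all }u\ne0\},\qquad
K_c(H,\varepsilon)=\sup_{\theta\in R_H(\varepsilon)}|T_c(H)-c'\theta|,
$$

with $K_c=\infty$ if $R_H(\varepsilon)$ is empty. Apart from the treatment of points with $u'\mathbf x=0$, the set $R_H(\varepsilon)$ is a regression depth region [Rousseeuw and Hubert (1999)]. In the location model it is the interval between the $(1\pm\varepsilon)/2$ quantiles, which underlies the robust intervals of Yohai and Zamar (2004).

By Theorem 1, any valid bias bound for any estimate has a worst-case value of at least $b_c(\eta)$, even if the central model is known. Part (b) below shows that $K_c$ reaches this limit to first order without that knowledge.

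**THEOREM 6.** *Assume* A1.

(a) *For every $H\in V_\varepsilon(H_0)$,*

$$
|T_c(H)-c'\theta_0|\le K_c(H,\varepsilon)\le b_c(\eta)+b_c(2\eta).
$$

(b) *Under* A2, $\ \sup_{H\in V_\varepsilon(H_0)}K_c(H,\varepsilon)=(1+o(1))\,b_c(\eta)$ *as* $\varepsilon\to0$.

(c) *Let $H\in V_\varepsilon(H_0)$ and let $a_n$ be as in Theorem 3. With probability at least $1-\alpha$,*

$$
|T_c(H_n)-c'\theta_0|\le K_c(H_n,\varepsilon+a_n)\qquad\text{for all }c\neq0 .
$$

*Under* A2, *on the same event, the right side is at most $(1+o(1))(\varepsilon+3a_n)/m_c$ as $\varepsilon+a_n\to0$, uniformly in $H$.*

Under the condition of Corollary 1(a), the upper bound in (a) is finite for $\varepsilon<1/3$.

**7. The whole coefficient vector.** Let the bias of a vector functional be measured in a norm $\|\cdot\|_*$, and put

$$
b_*(t)=\sup\{\|v\|_*:d(v)\le t\}.
$$

The two-point argument in the proof of Theorem 1 shows that every functional has maxbias at least $b_*(\eta)$. We call $\|\cdot\|_*$ a *maximum norm* if $\|v\|_*=\max_{j\le p}|c_j'v|$ for some basis $c_1,\dots,c_p$.

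**THEOREM 7.** *There is a vector functional whose maxbias equals $b_*(\eta)$ for all central models satisfying* A1 *and all $\varepsilon<1/2$ if and only if $\|\cdot\|_*$ is a maximum norm. The condition remains necessary if we consider only standard Laplace errors independent of $\mathbf x$, and regressors taking $p+1$ values.*

In particular, for $p\ge2$ there is no vector functional $\mathbf T$ such that $c'\mathbf T$ has the property of Theorem 1 for every $c$, because it would attain $b_*(\eta)$ for the Euclidean norm. To obtain Theorem 1 one has to give up linearity of the estimate in $c$.

**8. Concluding remarks.** On the comparison of estimates, our results show that for one coefficient or contrast, with symmetric unimodal errors, the $\mathbf x$-configuration determines the height of the minimax curve but need not affect the choice of estimate. Ignorance of the configuration, the error scale, the error law and $\varepsilon$ costs nothing in maximum bias. On bias bounds, they show that under A2 a completely empirical bound is as good, to first order in $\varepsilon$, as the best bound available when the central model is known.

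Some questions remain. We have not given a practical algorithm for (4) when $p$ is large. The Gaussian efficiency of $T_c$ is modest, and it would be useful to know how much bias must be conceded, uniformly over configurations, to raise it. Theorems 4 and 5 require unique extremal directions, and we have not studied the limit behavior without this condition.

## APPENDIX

By equivariance of $T_c^\pm$ and $R_H$ we take $\theta_0=0$, except in the proof of Theorem 7. Let $F_{\mathbf x}$ be the distribution function of $f_{\mathbf x}$ and put $\psi_{\mathbf x}=2F_{\mathbf x}-1$. Under A1, $\psi_{\mathbf x}$ is odd, continuous and concave on $[0,\infty)$, and $d(v)=\mathrm E\,\psi_{\mathbf x}(|v'\mathbf x|)$. Thus $d$ is even, continuous and nondecreasing along rays, and $d(0)=0$. Conditioning on $\mathbf x$ gives

$$
S_{H_0}(\theta,u)=-\mathrm E[\operatorname{sign}(u'\mathbf x)\psi_{\mathbf x}(\theta'\mathbf x)],\qquad S_{H_0}(\lambda u,u)=-d(\lambda u)\quad(\lambda\ge0). \tag{9}
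$$

For every $H$, the function $t\mapsto S_H(\theta+tu,u)$ is nonincreasing, and $S_H(\theta,u)$ is unchanged when $u$ is multiplied by a positive number. By (3), a point $\mu$ is a median of the line through it with direction $u$ if and only if

$$
S_H(\mu,u)\ge0\quad\text{and}\quad S_H(\mu,-u)\ge0. \tag{10}
$$

**LEMMA 1.** *Assume* A1. *Let $H\in V_\varepsilon(H_0)$ and let $Q$ be a distribution with $\sup_{\theta,u}|S_Q(\theta,u)-S_H(\theta,u)|\le a$. Then, with $b=b_c((\varepsilon+a)/(1-\varepsilon))$,*

$$
-b\le T_c^-(Q)\le T_c^+(Q)\le b .
$$

PROOF. Let $\mu\in M_Q(0)$, $\mu\ne0$. Then $\mu$ is a median of the line through $0$ with direction $\mu$. By (9) and (10),

$$
0\le S_Q(\mu,\mu)\le-(1-\varepsilon)d(\mu)+\varepsilon+a .
$$

Hence $|c'\mu|\le b$ for all $\mu\in M_Q(0)$. Taking $\theta=0$ in (4) gives $T_c^-(Q)\ge-b$ and $T_c^+(Q)\le b$. Now use (5). □

PROOF OF THEOREM 1. Lemma 1 with $Q=H$ and $a=0$ gives $B_{T_c}(\varepsilon)\le b_c(\eta)$.

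For the lower bound, let $d(v)\le\eta$. The distributions $H_{v}$ and $H_{-v}$ have densities $h_\pm(y,\mathbf x)=f_{\mathbf x}(y\mp v'\mathbf x)$ with respect to the product of Lebesgue measure and the law of $\mathbf x$. By A1,

$$
\int\max(h_+,h_-)=2\,\mathrm E F_{\mathbf x}(|v'\mathbf x|)=1+d(v). \tag{11}
$$

So the measure with density $(1-\varepsilon)\max(h_+,h_-)$ has mass at most one. Complete it to a probability $H$. Then $H$ lies in both $V_\varepsilon(H_v)$ and $V_\varepsilon(H_{-v})$, and every $T$ satisfies

$$
B_T(\varepsilon)\ge\max\{|T(H)-c'v|,\ |T(H)+c'v|\}\ge c'v .
$$

Taking the supremum over $v$ completes the proof. □

For the next lemma put $D(v,w)=\mathrm E|\psi_{\mathbf x}(w'\mathbf x)-\psi_{\mathbf x}(v'\mathbf x)|$. This is twice the probability that $e$ lies between $v'\mathbf x$ and $w'\mathbf x$. It satisfies the triangle inequality, and $D(0,w)=d(w)$.

**LEMMA 2.** *Assume* A1.

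(a) *If $\mathrm P(u'\mathbf x=0)=0$ for all $u\neq0$, then $\{d\le t\}$ is compact for every $t<1$.*

(b) *Under* A2, *the diameter of $\{d\le t\}$ tends to zero as $t\to0$.*

(c) *Under* A2, *$D(v,w)\le N(w-v)$ for all $v,w$. Moreover, there is a function $\omega$ with $\omega(r)\to0$ as $r\to0$ such that $D(v,w)\ge(1-\omega(r))N(w-v)$ whenever $\|v\|,\|w\|\le r$.*

PROOF. (a) If $\|v_k\|\to\infty$ and $v_k/\|v_k\|\to u$, then $|v_k'\mathbf x|\to\infty$ almost surely, and so $d(v_k)\to1$.

(b) The function $d$ is continuous and positive off the origin, so it has a positive minimum on each sphere about the origin. It is also nondecreasing along rays.

(c) The upper bound holds because $\psi_{\mathbf x}$ has Lipschitz constant $2f_{\mathbf x}(0)$. If $\|v\|,\|w\|\le r$, then $D(v,w)\ge2\,\mathrm E[f_{\mathbf x}(r\|\mathbf x\|)|(w-v)'\mathbf x|]$. Therefore

$$
N(w-v)-D(v,w)\le2\|w-v\|\ \mathrm E\big[\|\mathbf x\|\{f_{\mathbf x}(0)-f_{\mathbf x}(r\|\mathbf x\|)\}\big].
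$$

The expectation tends to zero with $r$ by dominated convergence, and the norms $N$ and $\|\cdot\|$ are equivalent. □

PROOF OF COROLLARY 1. Part (a) follows from Lemma 2(a). For (b), note that $\sup\{c'v:N(v)\le t\}=t/m_c$. By Lemma 2(b) and (c), as $t\to0$,

$$
\{N\le t\}\subset\{d\le t\}\subset\{N\le(1+o(1))t\}.
$$

Hence $b_c(t)=(1+o(1))t/m_c$. □

PROOF OF THEOREM 2. For $v=(t,w)$ we have $c'v=t$ and $v'\mathbf x=t\xi+(t\beta+w)'\mathbf z$.

(a) Conditioning on $\mathbf z$ shows that $d(v)$ is an average over $a$ of the numbers $\mathrm P(|e|\le|t\xi+a|)$. If $d(v)\le\eta$, one of these numbers is at most $\eta$. Conversely, each of them equals $d(t,w)$ for some $w$, because $\mathbf z$ has a constant coordinate.

(b) For an even unimodal density, an interval of given length has the largest probability when it is centered at zero. Conditioning on $(\mathbf z,e)$ therefore gives $d(v)\ge\mathrm P(|e|\le|t\xi|)$, with equality for $w=-t\beta$.

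In both cases the result follows from Theorem 1. □

PROOF OF THEOREM 3. Each of the sets $\{g_{\theta,u}=1\}$ and $\{g_{\theta,u}=-1\}$ is a union of two intersections of two half-spaces of $\mathbb R^{p+1}$. These sets form a Vapnik–Chervonenkis class whose dimension is at most a universal multiple of $p$. Hence $\mathrm E_H\sup|S_{H_n}-S_H|$ is at most a universal multiple of $(p/n)^{1/2}$, and the class $\{g_{\theta,u}\}$ is Donsker for every $H$ [van der Vaart and Wellner (1996), Sections 2.5, 2.6 and 2.14]. By the bounded differences inequality, for a suitable $C$,

$$
\mathrm P_H\Big(\sup_{\theta,u}|S_{H_n}(\theta,u)-S_H(\theta,u)|\le a_n\Big)\ge1-\alpha. \tag{12}
$$

Apply Lemma 1 with $Q=H_n$. □

PROOF OF THEOREM 4. Write $m=m_c$ and $G_n=\sqrt n(S_{H_n}-S_{H_0})$. Fix $t\in\mathbb R$ and $L>|t|$, and let $w_n=-Lu_*/\sqrt n$.

Suppose that $\sqrt n\,T_c^+(H_n)>t$. By (4), some $\mu\in M_{H_n}(w_n)$ has $c'\mu>t/\sqrt n$. Write $\mu=w_n+\lambda u$ with $c'u=1$ and $\lambda>(L+t)/\sqrt n$, and put

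$$
\theta_n(u)=w_n+(L+t)u/\sqrt n .
$$

By (10) and monotonicity, $S_{H_n}(\theta_n(u),u)\ge0$. By (9) and the upper bound in Lemma 2(c),

$$
S_{H_0}(\theta_n(u),u)\le-d\big((L+t)u/\sqrt n\big)+N(w_n).
$$

Since $N(w_n)=Lm/\sqrt n$, there is a $u$ with $c'u=1$ such that

$$
G_n(\theta_n(u),u)\ge\sqrt n\,d\big((L+t)u/\sqrt n\big)-Lm. \tag{13}
$$

For any $r>0$, Lemma 2(c) and the monotonicity of $d$ along rays give, uniformly over $\{u:N(u)\ge r\}$,

$$
\sqrt n\,d\big((L+t)u/\sqrt n\big)\ge(L+t)r-o(1).
$$

For $\delta>0$ let $U_\delta=\{u:c'u=1,\ N(u)\le m+\delta\}$. The right side of (13) is at least $tm-o(1)$ on $U_\delta$, and at least $tm+(L+t)\delta-o(1)$ off $U_\delta$. Also, $\theta_n(u)\to0$ uniformly on $U_\delta$. Thus, for large $n$,

$$
\mathrm P\big(\sqrt n\,T_c^+(H_n)>t\big)\le \mathrm P\big(\sup|G_n|\ge tm+(L+t)\delta-1\big)+\mathrm P\Big(\sup_{\|\theta\|\le\delta,\ u\in U_\delta}G_n(\theta,u)\ge tm-\delta\Big).
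$$

Let $n\to\infty$, then $L\to\infty$, then $\delta\to0$. The first term vanishes because $\sup|G_n|=O_P(1)$.

For the second term, the compact sets $U_\delta$ shrink to $\{u_*\}$. The map $(\theta,u)\mapsto g_{\theta,u}$ is continuous in $L_2(H_0)$ at $(0,u_*)$, because $e\ne0$ and $u_*'\mathbf x\ne0$ almost surely. By asymptotic equicontinuity, the supremum may be replaced in the limit by $G_n(0,u_*)$, which is asymptotically standard normal. We obtain

$$
\limsup_n \mathrm P\big(\sqrt n\,T_c^+(H_n)>t\big)\le\Phi(-tm).
$$

Since $T^-_c=-T^+_{-c}$, the same argument gives $\limsup_n\mathrm P(\sqrt n\,T_c^-(H_n)<t)\le\Phi(tm)$. These bounds hold for all $t$. With (5), they show that $T_c^\pm(H_n)$ are finite with probability tending to one and that their average has the stated limit. □

PROOF OF THEOREM 5. Write $b=b_c(\eta)$ and $\gamma(v)=2\,\mathrm E[|v'\mathbf x|f_{\mathbf x}(v'\mathbf x)]$. Because $2|t|f_{\mathbf x}(t)\le1$, the function $\gamma(\cdot)$ is continuous, and the concave function $\lambda\mapsto d(\lambda v)$ has derivative $\gamma(\lambda v)/\lambda$ on $(0,\infty)$. Also $\gamma=\gamma(v_*)>0$ and $0<b<\infty$.

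On the hyperplane $\Pi=\{v:c'v=b\}$ we have $d\ge\eta$, since otherwise a slightly longer vector would contradict the definition of $b$. Equality holds only at $v_*$. By Lemma 2(a), for every $\delta>0$,

$$
\inf\{d(v):v\in\Pi,\ \|v-v_*\|\ge\delta\}>\eta. \tag{14}
$$

*Upper bound.* Fix $0<s_1<s$ and put $\lambda_n=1+s_1/\sqrt n$. If $T_c^+(H_n)\ge\ell_n$, some $\mu\in M_{H_n}(0)$ has $c'\mu>\lambda_nb$. With $v=b\mu/c'\mu\in\Pi$, monotonicity and (10) give $S_{H_n}(\lambda_nv,v)\ge0$.

Generate the sample by drawing $(y_i,\mathbf x_i)$ from $H_0$ and replacing it by a draw from $\tilde H$ when $I_i=1$, where the $I_i$ are independent Bernoulli($\varepsilon$) variables. Then

$$
S_{H_n}(\theta,u)\le\frac1n\sum_{i=1}^n\,[I_i+(1-I_i)g_{\theta,u}(y_i,\mathbf x_i)].
$$

Let $W_n(\theta,u)$ be the right side, centered and multiplied by $\sqrt n$. It is the empirical process of a Donsker class, and it does not depend on $\tilde H$. By (9), the event $T_c^+(H_n)\ge\ell_n$ implies that

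$$
W_n(\lambda_nv,v)\ge(1-\varepsilon)\sqrt n\,[d(\lambda_nv)-\eta]\quad\text{for some }v\in\Pi .
$$

By (14), the right side tends to infinity uniformly over $\|v-v_*\|\ge\delta$. For the remaining $v\in\Pi$, concavity shows that it is at least $(1-\varepsilon)s_1\gamma(\lambda_nv)/\lambda_n$.

The summands of $W_n(v_*,v_*)$ take the values $\pm1$ and have mean zero, so $W_n(v_*,v_*)$ is asymptotically standard normal. The map $(\theta,u)\mapsto g_{\theta,u}$ is continuous in $L_2(H_0)$ at $(v_*,v_*)$. Letting $n\to\infty$, $\delta\to0$ and $s_1\to s$, and using asymptotic equicontinuity, we get

$$
\limsup_n\ \sup_{H\in V_\varepsilon(H_0)}\mathrm P_H\big(T_c^+(H_n)\ge\ell_n\big)\le\Phi(-(1-\varepsilon)\gamma s).
$$

Replacing $c$ by $-c$ gives the same bound for the event $T_c^-(H_n)\le-\ell_n$. By (12), Lemma 1 and Lemma 2(a), $T_c^\pm(H_n)$ are finite with probability tending to one, uniformly in $H$. Hence $\limsup_n\rho_n(T_c(H_n),s)\le\Phi(-(1-\varepsilon)\gamma s)$.

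*Lower bound.* We use the least favorable pair of Huber (1965). Let $v_n=(1+s/\sqrt n)v_*$ and $d_n=d(v_n)$. Then $c'v_n=\ell_n$, $d_n>\eta$ and $\sqrt n(d_n-\eta)\to\gamma s$. Let $h_\pm$ be the densities of $H_{\pm v_n}$.

By (11), the continuous nondecreasing function $\phi_n(k)=\int\max(h_+,kh_-)$ goes from $1$ to $1+d_n$ on $[0,1]$. Choose $k_n\in(0,1)$ with $\phi_n(k_n)=1+\eta$. By the symmetry $y\mapsto-y$, both

$$
q_+=(1-\varepsilon)\max(h_+,k_nh_-)\qquad\text{and}\qquad q_-=(1-\varepsilon)\max(h_-,k_nh_+)
$$

are probability densities. They belong to $V_\varepsilon(H_{v_n})$ and $V_\varepsilon(H_{-v_n})$, respectively, and $k_n\le q_+/q_-\le1/k_n$.

We next bound $1-k_n$. For fixed $k<1$ put $\bar k_n=\max(k,k_n)$ and $J_n(k)=\int_{\{kh_->h_+\}}h_-$. Then

$$
d_n-\eta\ge\phi_n(1)-\phi_n(\bar k_n)\ge(1-\bar k_n)J_n(k).
$$

By Fatou's lemma, $\liminf_n J_n(k)\ge J(k)$, where $J(k)$ is the same integral with $v_*$ in place of $v_n$. As $k\uparrow1$, strict unimodality gives

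$$
J(k)\uparrow \mathrm EF_{\mathbf x}(|v_*'\mathbf x|)=\frac{1+\eta}2=\frac1{2(1-\varepsilon)} .
$$

For $k$ near one it follows that $\bar k_n\to1$, so that $\bar k_n=k_n$ eventually. Letting $k\uparrow1$, we obtain

$$
\limsup_n\sqrt n\,(1-k_n)\le2(1-\varepsilon)\gamma s. \tag{15}
$$

Put $\beta_n=1/(1+k_n)$ and $r_\pm=(q_\pm-k_nq_\mp)/(1-k_n)$. The functions $r_\pm$ are probability densities, and

$$
q_+=\beta_nr_++(1-\beta_n)r_-,\qquad q_-=(1-\beta_n)r_++\beta_nr_- .
$$

Thus a sample from $q_+$ or $q_-$ can be simulated from $n$ Bernoulli trials with success probability $\beta_n$ or $1-\beta_n$, without knowing which holds. By (15), $\limsup_n\sqrt n(2\beta_n-1)\le(1-\varepsilon)\gamma s$. The sum of the two error probabilities in the Bernoulli problem is minimized by majority vote. By the central limit theorem, it is therefore at least $2\Phi(-(1-\varepsilon)\gamma s)-o(1)$. Consequently, uniformly over all estimates $T_n$,

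$$
2\rho_n(T_n,s)\ge \mathrm P_{q_-}(T_n\ge0)+\mathrm P_{q_+}(T_n\le0)\ge2\Phi(-(1-\varepsilon)\gamma s)-o(1). \qquad\square
$$

PROOF OF THEOREM 6. Let $Q$ and $a$ be as in Lemma 1, and put $\eta_a=(\varepsilon+a)/(1-\varepsilon)$. Since $S_{H_0}(0,u)=0$ for all $u$, we have $0\in R_Q(\varepsilon+a)$. Hence $|T_c(Q)|\le K_c(Q,\varepsilon+a)$.

Let $\theta\in R_Q(\varepsilon+a)$. If $\theta\ne0$, then

$$
-\varepsilon-a\le S_Q(\theta,\theta)\le-(1-\varepsilon)d(\theta)+\varepsilon+a .
$$

So $d(\theta)\le2\eta_a$ in every case, and Lemma 1 gives $K_c(Q,\varepsilon+a)\le b_c(\eta_a)+b_c(2\eta_a)$. Taking $Q=H$ and $a=0$ proves (a).

Now let $\mu\in M_Q(\theta)$, $\mu\neq\theta$, and put $u=\mu-\theta$. The function $g_{\mu,u}+g_{\theta,-u}$ equals $-2$ when $y$ lies strictly between $\theta'\mathbf x$ and $\mu'\mathbf x$, and it vanishes otherwise. In particular, the contamination makes a nonpositive contribution to its mean. Therefore

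$$
-\varepsilon-a\le S_Q(\mu,u)+S_Q(\theta,-u)\le-(1-\varepsilon)D(\theta,\mu)+2a .
$$

Thus $D(\theta,\mu)\le(\varepsilon+3a)/(1-\varepsilon)$, and $d(\mu)\le d(\theta)+D(\theta,\mu)\le5\eta_a$.

Assume A2 and let $\varepsilon+a\to0$. By Lemma 2(b), all such $\theta$ and $\mu$ tend to zero uniformly. By Lemma 2(c),

$$
m_c|c'(\mu-\theta)|\le N(\mu-\theta)\le(1+o(1))(\varepsilon+3a).
$$

For small $\varepsilon+a$, the values $T_c^\pm(Q)$ are finite by Lemma 1. By (4) and (5), $T_c(Q)$ then lies between the infimum and the supremum of $c'\mu$ over $M_Q(\theta)$. Hence

$$
K_c(Q,\varepsilon+a)\le(1+o(1))(\varepsilon+3a)/m_c .
$$

With $a=0$ and Corollary 1(b), this is the upper bound in (b). The lower bound follows from (a) and Theorem 1. Taking $Q=H_n$ and using (12) proves (c). □

PROOF OF THEOREM 7. For a maximum norm, define $\mathbf T$ by $c_j'\mathbf T=T_{c_j}$, $1\le j\le p$. By Theorem 1, its maxbias is $\max_jb_{c_j}(\eta)=b_*(\eta)$.

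For the converse we use the following theorem of Nachbin (1950). If every family of pairwise intersecting closed balls in a finite-dimensional real normed space has a common point, then the norm is a maximum norm.

Suppose that $\|\cdot\|_*$ is not a maximum norm. By this theorem and Helly's theorem, there are $p+1$ pairwise intersecting closed balls, not necessarily distinct, with no common point. By compactness, the intersection stays empty if we enlarge the radii slightly and then move the centers slightly. We may therefore assume that the centers $\theta_1,\dots,\theta_{p+1}$ are affinely independent, that the radii $r_i$ are positive, that

$$
\|\theta_i-\theta_j\|_*\le r_i+r_j,
$$

and that, for some $\delta>0$, the balls with centers $\theta_i$ and radii $(1+\delta)r_i$ have no common point.

Let $\lambda_j(\theta)$ be the barycentric coordinates with respect to the centers, so that $\lambda_j(\theta_i)=\delta_{ij}$. Put $a_j(v)=\lambda_j(v)-\lambda_j(0)$. Then $v=\sum_j a_j\theta_j$ and $\sum_j a_j=0$. For $v\ne0$, let $A=\sum_j a_j^+=\sum_j a_j^-$. Since $v=A^{-1}\sum_{j,k}a_j^+a_k^-(\theta_j-\theta_k)$,

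$$
\|v\|_*\le\sum_jr_j|a_j(v)|. \tag{16}
$$

For small $s>0$ define $\mathbf x_j$ by $v'\mathbf x_j=s\,a_j(v)$ for all $v$. Put $y_j=-s\lambda_j(0)$ and $r=\sum_j r_j$, and note that $\theta_i'\mathbf x_j=y_j+s\delta_{ij}$. Let $H$ be the distribution under which $\mathbf x=\mathbf x_j$ with probability $r_j/r$ and, given $\mathbf x=\mathbf x_j$, the variable $y-y_j$ has density $\exp(-|t|)/2$.

For each $i$ put $\varepsilon_i=r_i[1-\exp(-s)]/r$. Consider the model with coefficient $\theta_i$, standard Laplace errors and

$$
\mathrm P(\mathbf x=\mathbf x_j)=\frac{r_j\exp(-s\delta_{ij})}{r(1-\varepsilon_i)} .
$$

Because $\exp(-s-|t-s|)\le\exp(-|t|)$, the distribution $H$ lies in the $\varepsilon_i$-neighborhood of this model. For this model the inequality $d(v)\le\varepsilon_i/(1-\varepsilon_i)$ reads

$$
\sum_jr_j\exp(-s\delta_{ij})\,[1-\exp(-s|a_j(v)|)]\le r_i[1-\exp(-s)].
$$

As $s\to0$, it forces each $s|a_j(v)|$ to be $O(s)$, uniformly in $v$, and hence $\sum_jr_j|a_j(v)|\le(1+O(s))r_i$. By (16), the bound $b_*(\varepsilon_i/(1-\varepsilon_i))$ of the $i$th model is at most $(1+\delta)r_i$ for small $s$.

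A functional attaining the bound in all $p+1$ models would thus satisfy $\|\mathbf T(H)-\theta_i\|_*\le(1+\delta)r_i$ for every $i$. This is impossible. □
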